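# How Many Votes Does Certificate-Directed Routing Waste?

Claude

*Autonomous unpublished manuscript*

## Abstract

CERTIFY collects leaderboard votes by following the averaged gradient of the cheapest ways in which its current answer could be wrong. We bound from both sides how much any better routing can save under the same stopping rule and forced exploration. We treat the top-1 claim for $K$ Bradley–Terry models, with votes cast one at a time and no limit on the supply of a servable pair. Our main results concern close races, in which $K$ and the error level $\delta$ are fixed while distinct scores shrink proportionally to a tie. They hold with probability at least $1-\delta-o(1)$.

If the leader can meet every challenger, we find CERTIFY's cost exactly to first order. It is at most twice the optimum, and the factor 2 is approached as $K$ grows. On any connected graph of servable pairs, the overhead is $O(\sqrt K\log K)$. On an explicit tree it is at least $\sqrt K/5$, for every $K\ge9$. Without gradient averaging, the worst case is $\Theta(\sqrt K)$. Finally, a three-model example disproves the small-$\delta$ sample-complexity bound claimed for CERTIFY.

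## 1 Introduction

A leaderboard that cannot yet certify its winner must decide which comparison to buy next. Anonymous (2027) propose CERTIFY for this purpose. It prices each way in which the fitted winner could be wrong and averages the gradients of the prices lying in a narrow window above the smallest. It then votes on the pair with the largest average. Their analysis concludes that the allocation approaches an optimal one.

There is reason to expect a gap. *A gradient is selfish*: it records what a vote does for the challengers currently under examination. *An optimal design is shared*: it favours comparisons that help many challengers, including those not currently binding.

The difficulty of taking Frank–Wolfe steps on a minimum of several functions is known (Ménard, 2019; Degenne et al., 2020). Liu et al. (2025, Example 4) give a three-armed Gaussian bandit on which following one binding gradient leads to the wrong allocation. Asymptotically optimal methods instead track a computed design (Garivier and Kaufmann, 2016), solve a game over the near-binding gradients (Wang et al., 2021), or learn their weights. Goldberger and Rudi (2026) take the last route for pairwise comparisons. We know of no earlier result that bounds the size of the failure on comparison graphs, or that covers CERTIFY's averaged step.

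*Keeping the certificate fixed, how many of CERTIFY's votes can a better routing rule save?*

The answer depends on which pairs can be served. As in work on Bradley–Terry estimation (Hendrickx et al., 2019), we view the votes as an electrical network. A small gradient forces nearby challengers to be joined by low resistance, so later votes help them together. This unplanned sharing limits the waste to about $\sqrt K$. In a close race, however, the noise in a single vote is much wider than CERTIFY's window. Challengers that respond differently to a vote are therefore almost never examined together.

Our contributions are

1. **The exact cost when direct comparisons are available.** In a close race, CERTIFY spends a vanishing fraction of its votes on pairs that omit the leader. Its overhead is at most 2, and this constant is sharp (Theorem 3.1).
2. **The worst case over servable graphs, up to a logarithm.** In close races, the largest overhead lies between $\sqrt K/5$ and $C\sqrt K\ln K$ for $K\ge9$. Without the window it is $\Theta(\sqrt K)$ (Theorems 3.2 and 3.4).
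3. **A counterexample and a replacement at fixed scores.** Theorem 3.3 of Anonymous (2027) fails for three models with every pair servable. We prove an almost-sure bound with an extra factor $C\sqrt K\ln K$ (Theorem 3.5). Their control of false certification is unaffected.

## 2 Problem Formulation

**Votes and menus.** Model 1 is the unique leader, and challenger $j$ has gap $g_j=\theta_1-\theta_j>0$. The *menu* $E$ is a connected graph of servable pairs. Orient each pair $e=\{u,u'\}$ and write $\nabla_e\varphi=\varphi(u)-\varphi(u')$. A vote on $e$ is won by $u$ with probability $\sigma(\nabla_e\theta)$, where $\sigma$ is the logistic function.

**Prices.** Given counts $N=(n_e)$, give $e$ conductance $n_ea_e$, where $a_e=\sigma'(\nabla_e\theta)$. Let $v_j$ be the potential of a unit current from $j$ to the leader, with value zero at the leader. Let $R_j=v_j(j)$ be the effective resistance between them. The quadratic price of challenger $j$ and its gradient are

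$$S_j=\frac{g_j^2}{2R_j},\qquad \frac{\partial S_j}{\partial n_e}=\tfrac12a_e\,y_j(e)^2,\qquad y_j(e)=\frac{g_j\nabla_ev_j}{R_j}.$$

The function $\Phi(N)=\min_jS_j$ is nondecreasing, concave and homogeneous of degree one. Let $\Gamma$ be its maximum over probability vectors on $E$, attained at $w^\star$.

A hat denotes evaluation at the maximum-likelihood fit $\hat\theta$ and its leader. The exact price $\Lambda_j$ is the smallest log-likelihood loss that lets $j$ tie or overtake the fitted leader.

**The procedure.** CERTIFY starts with two votes per pair. After $t$ votes it stops if

$$\min_j\Lambda_j\ \ge\ \beta(t,\delta)=\ln\tfrac1\delta+\tfrac12\ln\det\big(I+\tfrac{V_t}{4\lambda}\big)+\tfrac\lambda2\|\hat\theta\|^2,$$

where $V_t$ is the Laplacian of the counts. Call the stopping time $\tau$. If it continues and some pair has fewer than $\sqrt t/|E|$ votes, it casts a *forced* vote on a least-sampled pair. Otherwise it casts a *routed* vote on

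$$e_t\in\arg\max_{e\in E}\ \hat a_e\sum_{j\in B_t}\hat y_j(e)^2,\qquad B_t=\{j:\hat S_j\le(1+t^{-\rho})\hat\Phi\}.$$

We call the maximised quantity the *routing score*. We use batch size one and allow any $\rho>0$; the original value is $0.9$. The *windowless* variant takes $B_t$ to be a single minimiser.

The original description does not cover a missing fit or a tied fitted leader. In those cases we let an unforced vote go to the next pair in a fixed cyclic order.

**Definition 2.1 (Close race).** *Fix $K,E,\delta,\lambda,\rho$ and a vector $h$ with distinct entries. Put $\theta=\varepsilon h$ and let $\varepsilon\to0$. An event holds* typically *if its probability is at least $1-\delta-o(1)$. Set $\beta_\varepsilon=(K-1)\ln(1/\varepsilon)$ and $\tau^\star=\beta_\varepsilon/\Gamma$. The* overhead *is $\tau/\tau^\star$.*

The benchmark $\tau^\star$ is the best cost available with this certificate.

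**Proposition 2.2.** *Keep the stopping rule and the forced votes. In a close race, every routing rule typically has $\tau\ge(1-o(1))\tau^\star$. A rule that knows neither $h$ nor $\varepsilon$ typically achieves $\tau\le(1+o(1))\tau^\star$.*

## 3 The Overhead of Certificate-Directed Routing

The theorems below apply both to CERTIFY and to its windowless variant. The constants $c,C$ in this section are universal.

**When the leader can meet every challenger.** The Bradley–Terry model lets evidence travel through third models. In a close race, the routing makes no first-order use of this.

**Theorem 3.1 (Exact cost).** *Suppose $E$ contains every pair $\{1,j\}$. In a close race, typically only $o(\tau)$ votes compare two challengers, and*

$$\tau=(1+o(1))\,\beta_\varepsilon\sum_{j\ge2}\frac8{g_j^2}\ \le\ (2+o(1))\,\tau^\star .$$

*On the complete menu, for every number below $2\big(\frac{\sqrt K+1}{\sqrt K+2}\big)^2$, some $h$ has a larger limiting overhead.*

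**When comparisons must be shared.** On a sparse menu, the same behaviour costs a growing factor.

**Theorem 3.2 (Lower bound).** *For every $K\ge9$ there are a tree menu and a vector $h$ whose close race typically has $\tau\ge\frac15\sqrt K\,\tau^\star$.*

**How large the waste can be.** The upper bound comes from a deterministic statement, valid for every menu and all positive $a_e$ and $g_j$.

Call a vote on $e$ *greedy with set $B$* if $B$ is nonempty and, just before the vote,

- $S_j\le(1+K^{-1/2})\Phi$ for all $j\in B$, and
- $a_e\sum_{j\in B}y_j(e)^2$ is at least half its maximum over $E$.

**Lemma 3.3 (Counting greedy votes).** *Consider any sequence of votes starting from at least one vote per pair. For all $s>0$ and $M\ge1$, at most*

$$C\sqrt K\,\ln(2M)\,\frac s\Gamma$$

*of the votes cast while $\Phi\le s$ are greedy with a set of size at most $M$.*

The proof is in Appendix B. It combines chaining (Dudley, 1967) with ball packing of the kind used for greedy Steiner trees (Alon and Azar, 1993).

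**Theorem 3.4 (Upper bound).** *In every close race on a connected menu, typically $\tau\le C\sqrt K\ln K\cdot\tau^\star$. For the windowless variant, typically $\tau\le C\sqrt K\,\tau^\star$.*

**Fixed scores and vanishing error.** Let $\psi_\pm(x)=2(e^{\pm x}\mp x-1)/x^2$. Theorem 3.3 of Anonymous (2027) asserts that $\limsup_{\delta\to0}\mathbb E[\tau]/\ln(1/\delta)\le T^\dagger$. By (A5) below, their constant satisfies

$$T^\dagger\le \bar T:=\frac1{\psi_-(\max_jg_j)\,\Gamma}.$$

**Theorem 3.5 (Fixed scores).**

*(a) For some $\theta$ with three distinct scores, on the complete menu,*

$$\limsup_{\delta\to0}\frac{\mathbb E[\tau]}{\ln(1/\delta)}\ge(1+c)\bar T .$$

*(b) For every connected menu and every $\theta$ with a unique leader, almost surely*

$$\limsup_{\delta\to0}\frac{\tau}{\ln(1/\delta)}\le C\sqrt K\ln K\cdot\bar T .$$

The step that fails in the original argument is Lemma E.11, which applies the convergence theorem of Wang et al. (2021) to an averaged gradient. That theorem concerns a direction found by solving a max–min problem over all the near-binding gradients.

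## 4 Analysis of Instances

**An even field.** Take the complete menu and equal gaps $g$. Give each leader pair weight $x=\sqrt K+1$ and every other pair weight 1. With these conductances and $n=K-1$, each challenger has resistance $\frac1{nx}+\frac{1-1/n}{x+n}$ to the leader. Multiplying by the total weight and using $a_e\to\frac14$ gives

$$\frac1\Gamma\le\frac{8+o(1)}{g^2}\cdot\frac{(\sqrt K+2)^2(\sqrt K-1)}{2(\sqrt K+1)}.\tag{1}$$

The ratio of the direct cost $8(K-1)/g^2$ to this bound is the constant in Theorem 3.1. It is about $1.39$ at $K=16$ and $1.62$ at $K=64$.

**A broom.** Attach to the leader a path of $L=\lfloor\sqrt K\rfloor$ edges, the *handle*. Attach $n=K-1-L$ leaves to its far end. This is a cohort linked to the leader through a chain of reference models.

Give the handle models distinct gaps in $[2\varepsilon,3\varepsilon]$. Give the leaves distinct gaps in $[\varepsilon,(1+\xi_0)\varepsilon]$, where $\xi_0=10^{-3}/K$. Weighting each handle edge $\sqrt n$ times as heavily as each leaf edge shows that

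$$\frac1\Gamma\le(8+o(1))\frac{(L+\sqrt n)^2}{\varepsilon^2}.\tag{2}$$

A single leaf, by contrast, asks for the least-sampled edge on its own path. CERTIFY therefore gives the handle essentially no more than its uniform share.

**A triangle.** Let $g_2=\sqrt3\,\varepsilon$ and $g_3=\sqrt5\,\varepsilon$. Write $w=(x,y,z)$ for the weights of $\{1,2\},\{1,3\},\{2,3\}$. As $\varepsilon\to0$, the prices $8S_j/\varepsilon^2$ tend uniformly to

$$F_2=3\Big(x+\frac{yz}{y+z}\Big),\qquad F_3=5\Big(y+\frac{xz}{x+z}\Big).$$

At $w^\circ=(4,2,1)/7$ both equal 2, and the gradients are as follows.

| | $\{1,2\}$ | $\{1,3\}$ | $\{2,3\}$ |
|---|---|---|---|
| $\nabla F_2$ | **3** | 1/3 | 4/3 |
| $\nabla F_3$ | 1/5 | **5** | 16/5 |
| $\nabla F_2+\nabla F_3$ | 16/5 | **16/3** | 68/15 |
| $\frac9{14}\nabla F_2+\frac5{14}\nabla F_3$ | 2 | 2 | 2 |

By concavity, the last row shows that $w^\circ$ maximises $\min(F_2,F_3)$. It is the only maximiser, since equality in the two tangent bounds requires $y=2z$ and $x=4z$. The optimum gives $\{2,3\}$ a seventh of the votes, yet near the optimum no choice of $B_t$ selects that pair.

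**Scope.** These are limit theorems for the top-1 claim with unlimited supply. They do not predict the finite-pool replays of Anonymous (2027), including their window ablation. We leave open whether the logarithm in Theorem 3.4 is needed. For the windowed rule at fixed scores and $\delta\to0$, the lower bound proved here is only the constant factor in Theorem 3.5(a).

## A Notation and Technical Results

Write $R(i,j)$ for effective resistance, and put $v_1=0$ and $R_1=0$. The first four facts are standard (see Lyons and Peres, 2016, Chapters 2 and 4).

**(A1)** We have $0\le v_j\le R_j$, $v_j(i)=v_i(j)$ and $R(i,j)=R_i+R_j-2v_j(i)$. Resistance is a metric.

**(A2)** For every $\varphi$, $(\varphi(i)-\varphi(j))^2\le R(i,j)\sum_en_ea_e(\nabla_e\varphi)^2$.

**(A3)** One more vote on $e$ lowers $R(i,j)$ by $a_e(\nabla_e(v_i-v_j))^2/(1+a_eR(e))$. It divides $\nabla_ev_j$ by the same denominator, which is at most 2 if $n_e\ge1$. This is the Sherman–Morrison formula.

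**(A4)** For fixed $K$, multiplying the conductances by factors $1+O(\xi)$ multiplies every $R(i,j)$ and $v_j(i)$ by $1+O(\xi)$. Indeed, by the matrix-tree theorem these are ratios of polynomials of degree below $K$ with nonnegative coefficients.

**(A5)** We have $\psi_-(\hat g_j)\hat S_j\le\Lambda_j\le\psi_+(\hat g_j)\hat S_j$.

By Lemmas F.8–F.9 of Anonymous (2027), the likelihood loss of a displacement $z$ is a sum of nonnegative convex functions of the $\nabla_ez$, each vanishing at zero. Each lies within factors $\psi_\pm(|\nabla_ez|)$ of its quadratic approximation. Normalise $z$ to vanish at the fitted leader. Clipping $z$ to $[0,\hat g_j]$ preserves feasibility and increases no term. So both the exact and the quadratic minimiser have range $\hat g_j$, which proves the claim.

**(A6)** If every empirical win rate $\hat p_e$ lies in $(0,1)$, the fit exists, and the range of $\hat\theta-\theta$ is at most $K\max_e|\sigma^{-1}(\hat p_e)-\nabla_e\theta|$.

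Otherwise two consecutive values of $\hat\theta-\theta$ would differ by more than that maximum. Summing the likelihood equations over the models above this gap would give a zero sum of terms with one strict sign.

**(A7)** By time $t$ there are $O(\sqrt t)$ forced votes. For large $t$, $\min_en_e\ge\sqrt t/(2|E|)-1$ (Anonymous, 2027, Lemma E.4).

**(A8)** If $\hat\theta$ is bounded, then at a routed vote some $j\in B_t$ has $|\hat y_j(e_t)|\ge c\max_{i\in B_t}\hat g_i$. Here $c>0$ depends only on $K$ and the bound.

Indeed, any path from $i$ to the fitted leader has an edge with $|\nabla_e\hat v_i|\ge\hat R_i/K$, and the routing score of $e_t$ is at least that of this edge.

## B Counting Greedy Votes

We prove Lemma 3.3. All constants here are universal. Put $T=s/\Gamma$. It suffices to show that at most $C\sqrt K\,T$ votes are greedy with

$$s/2<\Phi\le s,\qquad m\le|B|<2m.\tag{3}$$

Summing over $s,s/2,s/4,\dots$ and over dyadic $m\le M$ then gives the lemma.

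### B.1 Step 1: the optimal design bounds packings

Put $r_j=g_j^2/(2s)$ and $r_1=0$. Give edge $e$ length $l_e=(a_eT)^{-1/2}$, and let $d$ be the shortest-path metric. The design $Tw^\star$ has resistance at most $r_j$ between $j$ and 1. By (A2),

$$(\varphi(j)-\varphi(1))^2\le r_j\,\mathcal E(\varphi),\qquad \mathcal E(\varphi):=\sum_ew_e^\star(\nabla_e\varphi/l_e)^2.\tag{4}$$

Taking $\varphi=d(1,\cdot)$ gives $d(1,j)\le\sqrt{r_j}$.

Let $k^*$ be the least $k$ with $4^k\ge K$, and let $\mathcal N_{k^*}$ contain all models. For $0\le k<k^*$, build $\mathcal N_k$ by scanning the models in nondecreasing order of $r_j$. Keep $j$ unless some model already kept lies within distance $2^{-k}\sqrt{r_j}$. Let $\pi_k(j)$ be that earlier model, or $j$ itself if $j$ is kept. Then $\mathcal N_0=\{1\}$, and we claim

$$|\mathcal N_k\setminus\{1\}|\le8\cdot4^k.\tag{5}$$

This is immediate for $k=k^*$. For $k<k^*$, consider the functions

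$$\varphi_p=\big(2^{-k-1}\sqrt{r_p}-d(p,\cdot)\big)_+,\qquad p\in\mathcal N_k\setminus\{1\}.$$

They are 1-Lipschitz, have disjoint supports and vanish at model 1. An edge meets at most two supports, so $\sum_p\mathcal E(\varphi_p)\le2$. By (4), each $\mathcal E(\varphi_p)\ge4^{-k-1}$. This proves (5).

### B.2 Step 2: chains

For a challenger $j$, set $p_{k^*}=j$ and $p_{k-1}=\pi_{k-1}(p_k)$. Then $p_0=1$, $r_{p_{k-1}}\le r_{p_k}$, and $d(j,p_k)\le2^{1-k}\sqrt{r_j}$.

Shorten the chain by putting $q_k=p_k$ if $r_{p_k}\ge r_j/8$, and $q_k=1$ otherwise. When $q_k\ne1$, call $f=(q_k,q_{k-1})$ the *level-$k$ link* of $j$, and define

$$r_f=r_{q_k}\in[r_j/8,r_j],\qquad v_f=v_{q_k}-v_{q_{k-1}},\qquad x_f=\frac{2^kR(q_k,q_{k-1})}{r_f}.$$

The potential $v_j$ is the sum of $v_f$ over the links of $j$. The links do not depend on time, and each $x_f$ is nonincreasing in time.

Since $q_{k-1}\in\{\pi_{k-1}(q_k),1\}$, (5) allows at most $16\cdot4^k$ links at level $k$. If $m_f$ challengers use $f$, then at each level

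$$\sum_f\min(m_f,2m)\le32\min(K,m4^k).\tag{6}$$

### B.3 Step 3: a small gradient makes the links short

Consider a greedy vote on $e$ satisfying (3). Every $j\in B$ has $r_j/2\le R_j\le2r_j$. Define

$$Q(e')=\sum_{j\in B}\frac{(\nabla_{e'}v_j/l_{e'})^2}{r_j},\qquad Q=Q(e).$$

Up to a common factor, $Q(e')$ is within a factor 4 of $a_{e'}\sum_{j\in B}y_j(e')^2$. Hence $Q(e')\le32Q$ for every $e'$. This has two consequences.

First, each $v_j$ with $j\in B$ is $\sqrt{32Qr_j}$-Lipschitz in the metric $d$. Along its chain,

$$R_j-v_j(p_k)\le C\sqrt Q\,2^{-k}r_j.\tag{7}$$

Second, averaging over $w^\star$ and applying (4) gives

$$32Q\ge\sum_{j\in B}\frac{\mathcal E(v_j)}{r_j}\ge\sum_{j\in B}\frac{R_j^2}{r_j^2}\ge\frac m4.\tag{8}$$

Because $j\in B$ is nearly binding, $R_p\le(1+K^{-1/2})(r_p/r_j)R_j$ for every $p$. There are two cases.

- If $r_{p_k}\ge r_j/8$, then $q_k=p_k$. Since $r_{p_k}\le r_j$, (A1) gives $R(j,q_k)\le2(R_j-v_j(p_k))+K^{-1/2}R_j$.
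- Otherwise $q_k=1$ and $v_j(p_k)\le R_{p_k}\le R_j/4$. So $R(j,q_k)=R_j\le\frac43(R_j-v_j(p_k))$.

Now use (7), the bound $K^{-1/2}\le2^{1-k}$, and the bound $Q\ge1/128$ from (8). In both cases, $R(j,q_k)\le C\sqrt Q\,2^{-k}r_j$. The triangle inequality then gives $x_f\le C\sqrt Q$ for each link $f$ of $j$. Together with (8),

$$Q\ge c\max(m,x_f^2)\quad\text{for every link $f$ of a member of $B$.}\tag{9}$$

### B.4 Step 4: charging votes to links

Let $\alpha_k>0$ satisfy $\sum_k\alpha_k\le1$. Let $\Delta x_f\ge0$ be the decrease in $x_f$ caused by the vote. By (A3), $a_e(\nabla_ev_f)^2\le2^{1-k}r_f\,\Delta x_f$.

Expand each $v_j$ along its chain and apply Cauchy–Schwarz:

$$Q\le2T\sum_k\frac{2^{-k}}{\alpha_k}\sum_{f}\min(m_f,2m)\,\Delta x_f .$$

The inner sum is over the level-$k$ links of members of $B$. Dividing by $Q$ and using (9),

$$1\le CT\sum_k\frac{2^{-k}}{\alpha_k}\sum_f\min(m_f,2m)\frac{\Delta x_f}{\max(m,x_f^2)},$$

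where the inner sum may now include all level-$k$ links.

Sum this over the votes satisfying (3). Each $x_f$ is nonincreasing and is evaluated before the vote, so the last fraction sums to at most

$$\int_0^\infty\frac{dx}{\max(m,x^2)}=\frac2{\sqrt m}.$$

Put $z_k=2^k\sqrt{m/K}$. By (6), the number of votes is at most

$$CT\sqrt K\sum_k\frac{\min(z_k,1/z_k)}{\alpha_k}.$$

Choose $\alpha_k=\frac17\min(z_k,1/z_k)^{1/2}$. Geometric summation gives $\sum_k\alpha_k\le1$ and bounds the displayed sum by 49. ∎

## C Close Races

Abbreviate $\beta=\beta_\varepsilon$. Run the sampling rule, ignoring stopping, up to $H=C_0\beta/\varepsilon^2$. The constant $C_0$ is fixed and as large as needed. Since $\Gamma\asymp\varepsilon^2$, we have $\tau^\star\asymp H$. Other constants in this appendix may depend on $C_0$ and on everything fixed in Definition 2.1.

### C.1 Step 1: the fitted prices become accurate

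Let $M_e$ be the centred win count on $e$. Let $\zeta$ be the first time that $M_e^2>\beta^{1/4}n_e$ for some $e$. Hoeffding's maximal inequality on dyadic blocks gives

$$\mathbb P(\zeta\le H)\le C\beta e^{-\beta^{1/4}}\to0.$$

Call a time $t\le H$ with $t<\zeta$ *late* if $t\ge1/\varepsilon$ and $\Phi(N_t)\ge\sqrt\beta$, and *early* otherwise. The late times form an interval.

**Lemma C.1.** *For any routing rule with forced votes:*

*(a) Uniformly over late times, the fitted leader is 1 and $\hat y_j(e)=y_j(e)+o(\varepsilon)$. The ratios $\hat g_j/g_j$, $\hat S_j/S_j$, $\Lambda_j/S_j$ and $\beta(t,\delta)/\beta$ tend to 1, and $\hat a_e\to\frac14$.*

*(b) The probability of stopping at an early time is at most $\delta+o(1)$.*

*For CERTIFY, with or without the window:*

*(c) There are $o(H)$ early times.*

*Proof.* Let $1/\varepsilon\le t\le H$ and $t<\zeta$. By (A6) and (A7), the fit exists and tends to zero uniformly.

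The likelihood equations say that $\hat\theta-\theta$ is the potential produced by currents $M_e$ across the edges. The conductances are $n_e$ times secant slopes of $\sigma$, and these slopes tend to $\frac14$. Reciprocity and Cauchy–Schwarz give

$$\big|(\hat\theta_i-\hat\theta_j)-(\theta_i-\theta_j)\big|\le C\beta^{1/8}\sqrt{R(i,j)}.\tag{10}$$

(a) At late times $g_j\ge\beta^{1/4}\sqrt{R_j}$. So (10) shows that the fitted leader is 1 and $\hat g_j/g_j\to1$. Now apply (A4) and (A5).

All resistances are $O(\varepsilon^2)$, so the nonzero eigenvalues of $V_t$ lie between $c\varepsilon^{-2}$ and $2H$. Hence $\beta(t,\delta)/\beta\to1$.

(b) At an early time $t\ge1/\varepsilon$ we have $\hat\Phi\le C\sqrt\beta$. If the fitted leader is 1, this follows from (10) at the truly binding challenger. If not, the fitted contrast between that leader and model 1 has the wrong sign, and (10) bounds it. Meanwhile $\beta(t,\delta)\ge c\beta$ by (A7), so the rule does not stop.

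The laws of the first $1/\varepsilon$ votes under $\theta$ and under the zero vector have Kullback–Leibler divergence $O(\varepsilon)$. The zero vector belongs to every witness region. Stopping therefore requires the log-likelihood ratio of $\hat\theta$ against zero to reach $\beta(t,\delta)$. Under the zero vector, the probability that this ever happens is at most $\delta$ (Anonymous, 2027, proof of Theorem F.6).

(c) Consider an early routed vote with $t\ge1/\varepsilon$ and fitted leader $i$. Each $j\in B_t$ has $\hat S_j\le C\sqrt\beta$. Since $|\theta_i-\theta_j|\ge c\varepsilon$, (10) gives $1/R(i,j)\le C\sqrt\beta/\varepsilon^2$.

By (A8), (A4) and (A3), the vote raises $1/R(i,j)$ by at least $c$ for one such $j$. So there are $O(\sqrt\beta/\varepsilon^2)$ early routed votes. The same order of cyclic votes makes $\Phi\ge\sqrt\beta$, and forced votes number $O(\sqrt H)$. ∎

*Proof of Proposition 2.2.* The lower bound follows from Lemma C.1(a,b) and $\Phi(N_t)\le\Gamma t$.

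For the upper bound, vote cyclically whenever $\hat\Phi$ is undefined or at most $\sqrt{\ln t}$. Otherwise draw the pair from a maximiser $w_t$ of the fitted design objective. There are $O(\sqrt\beta/\varepsilon^2)$ cyclic votes before $\min(\zeta,H)$.

At the other unforced times $t\ge1/\varepsilon$, (10) and (A4) give $\Phi(w_t)\ge(1-o(1))\Gamma$. The counts differ from $\sum_t w_t$ by $o(H)$ in probability. Since $\Phi$ is superadditive and $O(\varepsilon^2)$-Lipschitz, $\Phi(N_t)\ge\Gamma t-o(\beta)$ with probability tending to one. Lemma C.1(a) completes the proof. ∎

*Proof of Theorem 3.4.* By Lemma C.1(a) and (A8), every late routed vote is greedy with set $B_t$ once $\varepsilon$ is small. At late times before stopping, $\Phi\le2\beta$. Lemma 3.3 therefore gives, on $\{\zeta>H\}$,

$$\min(\tau,H)\le C\sqrt K\ln(2M)\,\tau^\star+o(H),$$

with $C$ universal. Take $M=K$, or $M=1$ for the windowless variant, and choose $C_0$ large. ∎

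### C.2 Step 2: noise empties the window

**Lemma C.2.** *Fix $c_1>0$. Consider the late times at which some $i,j\in B_t$ satisfy $|\hat y_i(e_t)-\hat y_j(e_t)|\ge c_1\varepsilon$. Their expected number is $o(H)$.*

*Proof.* Let the vote at a late time be on $e$, with outcome $Y\in\{0,1\}$. The new fit is bounded by (A6).

Subtract the likelihood equations before and after the vote. The change in the fit is the potential of a current $Y-\sigma(\nabla_e\hat\theta)$ across $e$, with conductances given by the new counts and secant slopes. All resistances are $O(\varepsilon^2)$. So the fit moves by $O(\varepsilon^2)$, and both the secant slopes and the new slopes are within factors $1+O(\varepsilon^2)$ of the old slopes.

By reciprocity, (A3) and (A4), the increments satisfy

$$\Delta\hat g_j=-\nabla_e\hat v_j\,\big(Y-\sigma(\nabla_e\hat\theta)\big)+O(\varepsilon^2\hat R_j),\qquad \Delta\hat R_j=O(\varepsilon^2\hat R_j).$$

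Also $\hat S_j=O(\beta)$, $\hat y_j(e)=O(\varepsilon)$ and $\hat\theta-\theta=O(\varepsilon)$. Therefore

$$\Delta\hat S_j=-\hat y_j(e)\big(Y-\sigma(\nabla_e\theta)\big)+O(\beta\varepsilon^2).\tag{11}$$

We now use a discrete form of Tanaka's local-time argument. Fix $i,j$ and put

$$X=\hat S_i-\hat S_j,\qquad \eta=\varepsilon^{\min(\rho,1)},\qquad F(x)=\sqrt{x^2+\eta^2}.$$

The function $F$ is convex and 1-Lipschitz. By (11), $X$ has increments $O(\varepsilon)$ and conditional drift $O(\beta\varepsilon^2)$.

Late times exceed $\varepsilon^{-2}$, because $\sqrt\beta\le\Phi(N_t)\le\Gamma t$. At a time counted for the pair $i,j$, the window thus gives $|X|\le C\beta\varepsilon^{2\rho}\le\eta$. At such a time, (11) gives $|\Delta X|\ge c_1\varepsilon/4$ for either outcome.

Since $F''\ge c/\eta$ on $[-C\eta,C\eta]$, every late time satisfies

$$\Delta F(X)\ge F'(X)\,\Delta X+\frac{c\varepsilon^2}{\eta}\,\mathbf 1\{\text{the time is counted}\}.$$

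Sum over the interval of late times and take expectations. The left side telescopes to $O(\beta)$. The drift terms total $O(\beta\varepsilon^2H)=O(\beta^2)$. So the expected count is $O(\beta^2\eta/\varepsilon^2)=o(H)$. Finally, sum over $i,j$. ∎

In the remaining steps, bounds of the form $o(H)$ hold with probability tending to one.

### C.3 Step 3: proof of Theorem 3.1

By (A8), there is $c_1>0$ such that $\max_{j\in B_t}|\hat y_j(e_t)|\ge c_1\varepsilon$ at every late routed vote. Unless the vote is counted in Lemma C.2, all the $\hat y_j(e_t)$ with $j\in B_t$ therefore have the same strict sign.

Suppose such an uncounted vote compares two challengers $u,u'$. Label them so that $\hat v_j(u)>\hat v_j(u')$ for all $j\in B_t$. Fix $\xi>0$ and suppose this pair already has at least $\xi H$ votes.

The potential $\hat v_j$ is nonnegative and superharmonic at $u'$, so $\hat v_j(u')\ge(\xi/2)\hat v_j(u)$. Its drop across $\{u,u'\}$ is thus at most $1-\xi/2$ times its drop across $\{1,u\}$. This holds for every $j\in B_t$, and all $\hat a_e$ tend to $\frac14$. So $\{1,u\}$ has a strictly larger routing score, a contradiction. As $\xi$ is arbitrary, pairs of challengers receive $o(H)$ votes.

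Next suppose $\{1,j\}$ has at least $\xi H$ votes. For $i\ne j$, harmonicity at $j$ gives $\hat v_i(j)=o(\hat R_i)$. By (A8), a late routed vote can then go to $\{1,j\}$ only if $j\in B_t$. Before stopping, this implies $S_j\le(1+o(1))\beta$.

The conductance $1/R_j$ lies between that of the direct edge and the total conductance at $j$. Hence

$$S_j=n_{\{1,j\}}\,g_j^2/8+o(\beta).$$

It follows that $n_{\{1,j\}}\le(8+o(1))\beta/g_j^2$ up to time $\min(\tau,H)$. In particular, $\tau<H$ when $C_0$ is large. By Lemma C.1(a,b), the matching lower bound typically holds at $\tau$. This proves the formula for $\tau$.

For any probability vector $w$, we have $S_j\le(g_j^2/8)\sum_{e\ni j}w_e$. These degrees sum to at most 2, so $1/\Gamma\ge\sum_j4/g_j^2$. This gives the factor 2. The last assertion follows from (1) by taking distinct gaps sufficiently close to one another. ∎

### C.4 Step 4: proof of Theorem 3.2

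Use the broom of Section 4. A handle model has smaller resistance than every leaf and a gap at least $2/(1+\xi_0)$ times as large. So $B_t$ contains only leaves at late times.

Consider a late routed vote on a handle edge $e$. The drop $\nabla_e\hat v_j$ is the same for all leaves, and $\hat y_j(e)=2\hat S_j\nabla_e\hat v_j/\hat g_j$. For distinct $i,j\in B_t$,

$$\hat y_i(e)/\hat y_j(e)=(1+o(1))\,g_j/g_i,$$

which is bounded away from 1. By (A8) and Lemma C.2, only $o(H)$ such votes have $|B_t|\ge2$.

Suppose instead that $B_t=\{j\}$. An edge $f$ on the path of $j$ has routing score proportional to $1/(\hat a_fn_f^2)$. Thus $n_e\le(1+o(1))n_f$ for all $L+1$ edges of that path.

Write $n_i$ for the count on the edge of leaf $i$. The inequality $\hat S_i\ge\hat S_j$ gives $R_i\le(1+3\xi_0+o(1))R_j$. Cancelling the common handle,

$$\frac1{n_i}\le\frac1{n_j}+(3\xi_0+o(1))\frac{L+1}{n_e}\le\frac{1.004}{n_e}.$$

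So $n_e$ is at most $1.004$ times every count in the tree, and $n_e\le1.004\,t/(K-1)$.

Adding the early, forced and exceptional votes, every handle count at any time $t\le H$ is at most $1.004\,t/(K-1)+o(H)$. Consequently

$$\Phi(N_t)\le\frac{1.01\,\varepsilon^2t}{8L(K-1)}+o(\beta).$$

By Lemma C.1(a,b) and (2), typically

$$\frac\tau{\tau^\star}\ge\frac{1-o(1)}{1.01}\cdot\frac{L(K-1)}{(L+\sqrt n)^2}.$$

For $K\ge9$ we have $\frac34\le L/\sqrt K\le1$ and $n\le K$. The second fraction is therefore at least $\frac{12}{49}\cdot\frac89\sqrt K>0.217\sqrt K$. ∎

## D Fixed Scores

We prove Theorem 3.5. The sampling rule does not depend on $\delta$, so run it forever. By (A6), (A7) and the strong law, $\hat\theta\to\theta$ almost surely.

**Part (b).** By (A4) and (A8), every routed vote is eventually greedy. Lemma 3.3 with $s=\Phi(N_t)$ gives

$$t\le C\sqrt K\ln K\cdot\Phi(N_t)/\Gamma+o(t).$$

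By (A5), $\min_j\Lambda_j\ge(\psi_-(\max_jg_j)-o(1))\Phi(N_t)$. Since $\beta(t,\delta)=\ln(1/\delta)+O(\ln t)$, the bound follows.

**Part (a).** Use the triangle of Section 4. The strict inequalities in its table and the uniqueness of $w^\circ$ supply constants $r\in(0,\frac1{14})$ and $c_0\in(0,\frac12)$. For every sufficiently small $\varepsilon$, these same constants satisfy:

- If $\|N_t/t-w^\circ\|_\infty\le r$ and $\hat\theta$ is sufficiently close to $\theta$, no routed vote goes to $\{2,3\}$.
- If $\|w-w^\circ\|_\infty>r$, then $\Phi(w)\le(1-2c_0)\Gamma$.

Fix such an $\varepsilon$, and call a time $u$ *poor* if $\Phi(N_u)\le(1-2c_0)\Gamma u$.

Almost surely, $[t,3t]$ contains a poor time for all large $t$. Otherwise the allocation would stay within $r$ of $w^\circ$ throughout the interval, while $\{2,3\}$ received only $o(t)$ votes. Its share would fall to at most $(\frac17+r)/3+o(1)<\frac17-r$, a contradiction.

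Put $\ell=\ln(1/\delta)$ and $\kappa=\psi_+(2g_3)=1+O(\varepsilon)$. The zero vector is a witness, so $\Lambda_j\le t\ln2$, and $\tau\to\infty$ with $\ell$. By (A5), for all large $\ell$, stopping requires $\Phi(N_\tau)\ge\ell/\kappa$. Thus

$$U(\ell):=\kappa\Gamma\tau/\ell\ge1 .$$

Suppose $u$ is poor and $\ell/(\kappa\Gamma u)\in(1-2c_0,\,1-c_0]$. Monotonicity of $\Phi$ gives $\tau>u$, and hence $U(\ell)\ge1+c_0$.

Since every sufficiently late interval $[t,3t]$ contains a poor time, these values of $\ell$ have lower logarithmic density at least some $c_2>0$, depending only on $c_0$. So, almost surely,

$$\liminf_{A\to\infty}\frac1{\ln A}\int_1^AU(\ell)\frac{d\ell}\ell\ge1+c_0c_2 .$$

Fatou's lemma and Tonelli's theorem give $\limsup_{\ell\to\infty}\mathbb E[U(\ell)]\ge1+c_0c_2$. That is,

$$\limsup_{\delta\to0}\frac{\mathbb E[\tau]}{\ln(1/\delta)}\ge\frac{1+c_0c_2}{\kappa\Gamma}=(1+c_0c_2)\frac{\psi_-(g_3)}{\kappa}\,\bar T.$$

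The factor $\psi_-(g_3)/\kappa$ tends to 1 as $\varepsilon\to0$, while $c_0c_2$ stays fixed. Choosing $\varepsilon$ small completes the proof. ∎
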